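\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\mex}{MeX}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{center}
{\LARGE\bf Short proofs for Wythoff's game with\\
\vskip .1in
a triangle of terminal positions}
\vskip .6cm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $K^\ell$ be Wythoff's game in which every position $(x,y)$ with $x+y\le\ell$ is terminal. Renard and Rigo (2025) showed that its non-terminal $\mathcal{P}$-positions obey a minimum-excluded recursion and differ from Wythoff's pairs by a bounded amount. We give short, computer-free proofs of both results, for every integer $\ell\ge 0$. The recursion comes from a single induction, with no preliminary lemma and no case analysis. The bound is read off an exact formula, in which Wythoff's line of golden slope is replaced by a polygonal line.

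As applications, we recover the description of $K^2$ due to Komaki, Miyadera and Murakami, and we obtain, for each $\ell$, a formula with a Fibonacci-automatic correction term.
\end{abstract}

\section{Introduction}

The losing positions of Wythoff's game have two classical descriptions \cite{Wythoff,Fraenkel,Vision}. They are generated by a greedy recursion, and they are the pairs $(\lfloor n\phi\rfloor,\lfloor n\phi^2\rfloor)$ and their mirror images, where $\phi=(1+\sqrt5)/2$. This note is about what becomes of the two descriptions when the game stops before the piles are empty.

Fix $\ell\in\mathbb{N}=\{0,1,\ldots\}$. A \emph{position} is a point $(x,y)\in\mathbb{N}^2$, and its \emph{size} is $x+y$. A \emph{queen line} is a set of positions on which one of $x$, $y$, $y-x$ has a prescribed value. In the game $K^\ell$, the positions of size at most $\ell$ are \emph{terminal} and allow no move. From any other position, the available moves lead to the positions of smaller size that share a queen line with it; these are its \emph{options}. Whoever cannot move loses. Thus the set $\mathcal{P}$ of losing positions, or \emph{$\mathcal{P}$-positions}, is determined by the following rule: a position is in $\mathcal{P}$ if and only if none of its options is. Wythoff's game is $K^0$.

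Komaki, Miyadera and Murakami \cite{KMM1} solved $K^2$. Renard and Rigo \cite{RR} treated $1\le\ell\le 4$ with the prover {\tt Walnut}, and then proved the next two statements by hand for all $\ell\ge1$. Our proofs also cover $\ell=0$. Write $\mex S=\min(\mathbb{N}\setminus S)$ and define, for $n\ge0$,
\begin{equation}\label{eq:mex}
  S_n=\{0,\ldots,\ell\}\cup\{a_i,b_i\mid i<n\},\qquad
  a_n=\mex S_n,\qquad b_n=a_n+n+\ell+1 .
\end{equation}
In particular, $(a_0,b_0)=(\ell+1,2\ell+2)$.

\begin{theorem}[{\cite[Thm.~17]{RR}}]\label{thm:rec}
The non-terminal $\mathcal{P}$-positions of $K^\ell$ are exactly the pairs $(a_n,b_n)$ and $(b_n,a_n)$ with $n\ge0$.
\end{theorem}

\begin{corollary}[{\cite[Cor.~19]{RR}}]\label{cor:bound}
There is a bounded function $\lambda_\ell:\mathbb{N}\to\mathbb{Z}$ such that, for every $n\ge 0$,
\[
  a_n=\lfloor (n+\ell)\phi\rfloor+\lambda_\ell(n)\quad\text{and}\quad
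  b_n=\lfloor (n+\ell)\phi^2\rfloor+\lambda_\ell(n)+1 .
\]
\end{corollary}

The proof of Theorem~\ref{thm:rec} in \cite{RR} begins with a lemma showing, among other things, that the two sequences are complementary. It then checks stability (no move joins two candidates) for each type of move, and absorption (every other position has a move to a candidate) through cases and subcases. Corollary~\ref{cor:bound} is obtained there from a nested recurrence for a counting function, followed by an induction on its discrepancy.

More recently, Komaki, Miyadera and Murakami \cite{KMM2} generated the gaps $a_{n+1}-a_n$ by the Fibonacci substitution and derived a non-recursive formula, block by block. Their proof, an induction with cases according to the gaps, is written out for $\ell=5$. Recursions like \eqref{eq:mex} with more general initial data were compared with Wythoff's by Fraenkel and Krieger \cite{FK} and by Sun and Zeilberger \cite{SZ}. Hu, Sleator and Tsin \cite{HST} proved that, after finitely many outcomes are altered, the $\mathcal{P}$-positions agree with a translate of Wythoff's up to a vanishing proportion. We use none of these results.

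In Section~\ref{sec:rec}, we prove Theorem~\ref{thm:rec} directly from the rules. Crossing out the queen lines of the $\mathcal{P}$-positions already found is the traditional way of generating Wythoff's pairs, and we do not claim that idea. Our point is that, once expressed as a pair of inclusions, it is the whole proof. Complementarity is not needed, and no winning move has to be exhibited.

In Section~\ref{sec:alg}, we solve \eqref{eq:mex} exactly by rounding a piecewise affine function (Theorem~\ref{thm:alg}). Corollary~\ref{cor:bound} then only requires a look at the vertices of its graph. The counting step is the well-known one behind Beatty's theorem \cite{Beatty}. For complementary sequences arising from non-linear functions, see Lambek and Moser \cite{LM} and Holladay \cite{Holladay}. What appears to be new is the choice of the function, and the resulting formula.

Section~\ref{sec:app} contains two applications, on which the main proofs do not depend. The blocking games and redundant moves also studied in \cite{RR} are not considered here.

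\section{The recursive characterization of $K^\ell$}\label{sec:rec}

We trap $\mathcal{P}$ between two explicit sets and let $n$ grow.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $P_n$ consist of the terminal positions and of the pairs $(a_i,b_i)$, $(b_i,a_i)$ with $i<n$. Let $R_n$ be the set of positions whose three queen lines all avoid $P_n$. On $P_n$, each coordinate takes exactly the values in $S_n$, and $y-x$ takes exactly the integer values from $-(n+\ell)$ to $n+\ell$. Therefore
\begin{equation}\label{eq:R}
  R_n=\{(x,y)\in\mathbb{N}^2\mid x,y\notin S_n \text{ and } |y-x|>n+\ell\}.
\end{equation}
We show by induction on $n$ that
\begin{equation}\label{eq:trap}
  P_n\subseteq\mathcal{P}\subseteq P_n\cup R_n .
\end{equation}

The first inclusion always implies the second. Indeed, if two distinct $\mathcal{P}$-positions share a queen line, the larger cannot move to the smaller, so it is terminal, and then both are. A $\mathcal{P}$-position outside $P_n$ is not terminal, so it shares no queen line with a point of $P_n\subseteq\mathcal{P}$.

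Terminal positions are in $\mathcal{P}$, which settles $n=0$. Assume \eqref{eq:trap} for some $n$. For $i<n$, the inclusion $S_i\subseteq S_n$ gives $a_i\le a_n$, so $b_n$ exceeds every element of $S_n$. By \eqref{eq:R}, the position $(a_n,b_n)$ lies in $R_n$, and hence has no option in $P_n$. It has no option in $R_n$ either, because every $(x,y)\in R_n$ has size
\[
  2\min\{x,y\}+|y-x|\ \ge\ 2a_n+n+\ell+1\ =\ a_n+b_n .
\]
By \eqref{eq:trap}, it has no option in $\mathcal{P}$. So $(a_n,b_n)$ and, by symmetry, $(b_n,a_n)$ belong to $\mathcal{P}$. Thus $P_{n+1}\subseteq\mathcal{P}$, which completes the induction.

No position lies in every $R_n$, so \eqref{eq:trap} yields $\mathcal{P}=\bigcup_n P_n$. Finally, the pairs $(a_n,b_n)$ are non-terminal since $b_n>\ell$.
\end{proof}

\section{An algebraic characterization of $K^\ell$}\label{sec:alg}

We index the Fibonacci numbers by $F_{-1}=F_0=1$ and $F_{k+1}=F_k+F_{k-1}$.

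\begin{definition}\label{def:f}
Put $t=\ell+\frac12$. Let $f:[t,\infty)\to[2t,\infty)$ be the increasing function such that
\[
  f(tF_k)=tF_{k+1}\qquad(k\ge0)
\]
and $f$ is affine on each interval $[tF_k,tF_{k+1}]$.
\end{definition}

\begin{theorem}\label{thm:alg}
Let $n\ge0$ and $d=n+\ell+1$. Then
\[
  a_n=\lfloor f(d)\rfloor-\ell\quad\text{and}\quad b_n=\lfloor d+f(d)\rfloor-\ell .
\]
\end{theorem}

\begin{example}
For $\ell=2$, the graph of $f$ joins $(2.5,5)$, $(5,7.5)$, $(7.5,12.5)$, $(12.5,20)$, and so on. We find
\[
\begin{array}{c|cccccccccc}
 d    & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12\\ \hline
 f(d) & 5.5 & 6.5 & 7.5 & 9.5 & 11.5 & 13.25 & 14.75 & 16.25 & 17.75 & 19.25\\
 a_{d-3} & 3 & 4 & 5 & 7 & 9 & 11 & 12 & 14 & 15 & 17\\
 b_{d-3} & 6 & 8 & 10 & 13 & 16 & 19 & 21 & 24 & 26 & 29
\end{array}
\]
\end{example}

The solution of \eqref{eq:mex} is recognized by means of a standard observation.

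\begin{lemma}\label{lem:unique}
Let $(a'_n)_{n\ge0}$ be a non-decreasing sequence of integers greater than $\ell$, and let $b'_n=a'_n+n+\ell+1$. If every integer greater than $\ell$ occurs exactly once in the two sequences taken together, then $(a'_n,b'_n)=(a_n,b_n)$ for all $n$.
\end{lemma}

\begin{proof}
The integers greater than $\ell$ that are not among the $a'_i,b'_i$ with $i<n$ are the $a'_j,b'_j$ with $j\ge n$. The least of them is $a'_n$. Hence the two sequences satisfy \eqref{eq:mex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $\Gamma$ be the polygonal line with vertices $V_k=(tF_k,tF_{k+1})$, $k\ge-1$. It consists of the vertical edge from $(t,t)$ to $(t,2t)$, followed by the graph of $f$. The invertible linear map
\[
  M(x,y)=(y,x+y)
\]
sends each edge of $\Gamma$ onto the next, and $M(\mathbb{Z}^2)=\mathbb{Z}^2$. The first edge avoids $\mathbb{Z}^2$ because $t\notin\mathbb{Z}$. Hence so does all of $\Gamma$.

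Let $N\ge 2\ell+1=2t$ be an integer. By continuity, $\Gamma$ contains a point $(u,v)$ with $u+v=N$, and then it contains $M(u,v)=(v,N)$. Neither $u$ nor $v$ is an integer, since otherwise both would be. As $f$ is strictly increasing, for every integer $d>\ell$ we have
\[
  d+f(d)<N\iff d<u \qquad\text{and}\qquad f(d)<N\iff d<v .
\]
Consider the list of all numbers $f(d)$ and $d+f(d)$, where $d$ ranges over the integers greater than $\ell$. Since $u,v>\ell$, the number of its entries below $N$ is
\[
  (\lfloor u\rfloor-\ell)+(\lfloor v\rfloor-\ell)=N-(2\ell+1).
\]
So no entry is below $2\ell+1$, and exactly one lies in $[N,N+1)$ for each $N\ge2\ell+1$. After taking integer parts and subtracting $\ell$, we get each integer greater than $\ell$ exactly once. Lemma~\ref{lem:unique} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bound}]
The linear form $y-\phi x$ is multiplied by $-1/\phi$ under $M$, and equals $\phi^{-2}$ at $(F_0,F_1)=(1,2)$. Thus
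\begin{equation}\label{eq:binet}
  F_{k+1}-\phi F_k=(-1)^k\phi^{-k-2}.
\end{equation}
It follows that $|f(x)-\phi x|\le t/\phi^2$ at the points $x=tF_k$, $k\ge0$, and hence for all $x\ge t$ by interpolation. By Theorem~\ref{thm:alg}, with $d=n+\ell+1$, the integer
\[
  \lambda_\ell(n):=a_n-\lfloor(n+\ell)\phi\rfloor=\lfloor f(d)\rfloor-\lfloor (d-1)\phi\rfloor-\ell
\]
satisfies
\begin{equation}\label{eq:lambda}
  |\lambda_\ell(n)+\ell-\phi|<1+|f(d)-\phi d|\le 1+t/\phi^2 .
\end{equation}
The formula for $b_n$ follows from $b_n=a_n+(n+\ell)+1$ and $\phi^2=\phi+1$.
\end{proof}

The proof gives slightly more. By \eqref{eq:binet}, $f(x)-\phi x$ tends to $0$. So the first inequality in \eqref{eq:lambda} forces $\lambda_\ell(n)\in\{1-\ell,2-\ell\}$ for all sufficiently large $n$.

\section{Two applications}\label{sec:app}

\subsection{Back to the game $K^2$}

Write $A_n=\lfloor n\phi\rfloor$ and $B_n=\lfloor n\phi^2\rfloor=A_n+n$. Following \cite{KMM1}, define $g:\mathbb{N}\to\{0,1\}$ by $g(0)=1$, $g(1)=0$ and, for $n\ge2$,
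\[
  g(n)=\begin{cases}
    1-g(m),&\text{if $A_n=B_m+1$ for some $m\ge0$};\\
    1,&\text{otherwise.}
  \end{cases}
\]
The next result is proved by a long case analysis in \cite[Thm.~3]{KMM1}, and with {\tt Walnut} in \cite[Thm.~2]{RR}. We keep only one observation from the former proof \cite[Lemma~6]{KMM1}: the effect of $g$ is to exchange some pairs of consecutive integers.

\begin{theorem}\label{thm:K2}
The non-terminal $\mathcal{P}$-positions of $K^2$ are the pairs $(A_n+g(n)-1,\,B_n+g(n))$ with $n\ge2$, and their mirror images.
\end{theorem}

\begin{proof}
By Beatty's theorem \cite{Beatty}, the numbers $A_n,B_n$ with $n\ge1$ list each positive integer exactly once. So those with $n\ge2$ list each integer greater than $2$ exactly once. We claim that this remains true when each $A_n$ is replaced by $A_n+g(n)-1$ and each $B_n$ by $B_n+g(n)$.

Consecutive terms of $(B_m)$ differ by at least $2$. Hence each $B_m$ with $m\ge2$ is paired with a term $A_n=B_m+1$, and these pairs are disjoint. The two members of a pair become $B_m+g(m)$ and $B_m+1-g(m)$, so they are either fixed or exchanged. An unpaired $A_n$ with $n\ge2$ is fixed, because $g(n)=1$; this includes $A_2=B_1+1$, as $g(1)=0$. The claim follows.

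The sequence $A_n+g(n)-1$ is non-decreasing, and $B_n+g(n)$ exceeds it by $(n-2)+3$. By Lemma~\ref{lem:unique} with $\ell=2$, the pair of index $n$ is $(a_{n-2},b_{n-2})$. Now apply Theorem~\ref{thm:rec}.
\end{proof}

\subsection{A Fibonacci-automatic correction for every $\ell$}

Let $\rep_F(x)$ be the greedy representation of $x\in\mathbb{N}$ with weights $F_0,F_1,\ldots$, most significant digit first. A function of $x$ is \emph{Fibonacci-automatic} if a finite automaton with output computes it from $\rep_F(x)$. Renard and Rigo expressed the $\mathcal{P}$-positions of $K^2$, $K^3$ and $K^4$ through such functions, and suggested that this should be possible for every $\ell$ \cite[Sec.~3.3]{RR}. The polygonal line confirms it. The argument is a relative of the one in \cite[Sec.~4]{HST}, where the cells between two lattice paths are transported by a unimodular map.

\begin{proposition}\label{pro:auto}
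For each $\ell\ge0$, there is a Fibonacci-automatic function $e_\ell:\mathbb{N}\to\mathbb{Z}$ such that, for $n\ge0$ and $d=n+\ell+1$,
\[
  a_n=\lfloor d\phi\rfloor-\ell+e_\ell(d)\quad\text{and}\quad b_n=\lfloor d\phi^2\rfloor-\ell+e_\ell(d).
\]
\end{proposition}

\begin{proof}
Put $e_\ell(d)=\lfloor f(d)\rfloor-\lfloor d\phi\rfloor$ for $d>\ell$, and $e_\ell(d)=0$ otherwise. The two formulas hold by Theorem~\ref{thm:alg}. For $d>\ell$, neither $f(d)$ nor $d\phi$ is an integer. So $e_\ell(d)$ counts the lattice points of abscissa $d$ strictly between $\Gamma$ and the line $y=\phi x$, positively above that line and negatively below it.

The edge $V_{k-1}V_k$ crosses the line at $C_k=M^k(t,\phi t)$, for $k\ge0$. The region between $\Gamma$ and the line is therefore the disjoint union of the open triangles $C_kV_kC_{k+1}=M^k(\Delta)$, where
\[
  \Delta=\{(x,y)\in\mathbb{R}^2\mid x>t,\ \phi x<y<x+t\}.
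\]
The triangle $M^k(\Delta)$ is above the line for even $k$ and below it for odd $k$. Its lattice points are the $M^kp$, where $p$ ranges over the finite set $\Delta\cap\mathbb{Z}^2$.

Fix such a $p$ and write $M^kp=(x_k,x_{k+1})$. The sequence $(x_k)$ is strictly increasing, $p$ contributes $(-1)^k$ to $e_\ell(x_k)$, and $x_{k+1}-\phi x_k\to0$. For an integer $x\ge1$, let $x'$ be the integer represented by $\rep_F(x)0$. Summing the positive and the negative terms of \eqref{eq:binet} separately gives $-1/\phi^2<x'-\phi x<1/\phi$. For large $k$, the integers $x_{k+1}$ and $x_k'$ thus differ by less than $1$, that is, $\rep_F(x_{k+1})=\rep_F(x_k)0$.

Consequently, the representations of each of the sets $\{x_k\mid k\text{ even}\}$ and $\{x_k\mid k\text{ odd}\}$ form, up to finitely many words, a language $w(00)^*$, which is regular. The function $e_\ell$ is a finite signed sum of indicator functions of such sets, so a product automaton computes it.
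\end{proof}

\begin{example}
For $\ell=0$ and $\ell=1$, the triangle $\Delta$ contains no lattice point, and $e_\ell=0$. For $\ell=2$ it contains only $(3,5)$, so $e_2$ is alternately $1$ and $-1$ at $3,5,8,13,\ldots$ and vanishes elsewhere. For $\ell=3$ it contains only $(4,7)$, and the same holds for $e_3$ with the Lucas numbers $4,7,11,18,\ldots$ For $\ell=4$ there are two points, $(5,9)$ and $(6,10)$.
\end{example}

\section{Conclusions}

The terminal triangle acts on the rest of the board only through the queen lines that it meets, and Theorem~\ref{thm:rec} follows by keeping track of these. Beatty's count does not need a straight line: an increasing curve that avoids the lattice and is mapped into itself by $M$ serves equally well. For the games $K^\ell$, suitable curves are the dilates, by $\ell+\frac12$, of the single polygonal line through $(1,1),(1,2),(2,3),(3,5),\ldots$ This is why all values of the parameter can be treated at once.

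\bigskip
\hrule
\bigskip

\noindent 2020 {\it Mathematics Subject Classification}: Primary 91A46; Secondary 11B39, 11B85.

\noindent\emph{Keywords:} Wythoff's game, terminal positions, complementary sequences, Fibonacci numbers.

\end{document}
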